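# The exact cost of preconditioning by rescaling in physics-informed machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed models train quickly when their tangent kernel approximates the Green's function of the Hermitian square of the differential operator. For several constant-coefficient equations, rescaling the parameters is known to achieve this. We determine the best that rescaling can do for advection with a variable speed, over all choices of features and all equation-dependent scalings. For speeds of class $C^s$, solutions of frequency $K$ and $n$ features, the optimal number of gradient descent steps has exact order $\max\{1,K^{2/(s+1)}(\log n)^{-(2s+1)/(s+1)}\}$. Up to logarithms, the same power of $K$ is optimal for symmetric hyperbolic systems in every dimension and is a lower bound for the Helmholtz equation. The lower bound persists under feature learning: it holds for fully trained shallow networks with arbitrary stable per-parameter learning rates. In contrast, a network with two hidden layers solves the hard advection problems in $O(\log K)$ steps.

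## 1 Introduction

Many physical processes are modeled by partial differential equations (PDEs). Physics-informed machine learning approximates their solutions by minimizing the PDE residual over a parametric family, most often a neural network (Raissi et al., 2019). The minimization is frequently the weak point. It can fail even for linear advection (Krishnapriyan et al., 2021).

De Ryck et al. (2024) traced this difficulty to the conditioning of the operator $\mathcal D^*\mathcal D\circ TT^*$, where $\mathcal D$ is the differential operator and $TT^*$ is the integral operator of the tangent kernel. They proposed to make $TT^*$ an approximate Green's function of $\mathcal D^*\mathcal D$. For the Poisson, Helmholtz and advection equations with constant coefficients, they did so by *rescaling* Fourier features. They left open whether a universal preconditioning strategy exists and what changes outside the lazy training regime.

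Can a good model always be preconditioned by rescaling? The question reaches beyond Fourier features, since adaptive optimizers such as Adam are also rescalings. For elliptic equations the answer is positive even with variable coefficients. For waves and transport, one could hope that a better dictionary, heavy overparametrization or feature learning would do the same. We show that this hope fails, and we measure by how much. Our contributions are the following.

- We find, up to constants, the optimal training time of rescaled linear models for advection with a $C^s$ speed. A bounded training time requires $\exp(cK^{2/(2s+1)})$ features. For analytic speeds, every model of polynomial size still needs a power of $K$ steps.
- We prove the lower bound for nonlinear training dynamics, with sparse preconditioners that may change at every step and depend arbitrarily on the equation.
- We obtain the same exponent for symmetric hyperbolic systems, and the same lower bound for the Helmholtz equation.
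- We show that a second hidden layer reduces the training time on the hard advection problems to $O(\log K)$, with learning rates that do not depend on the equation.

All proofs are in the supplementary material (**SM**).

## 2 Bounding the training time of every rescaled model.

**Setting.** On $\Omega=(0,1)\times(0,2\pi)$ we consider
$$\mathcal Du:=\partial_tu+\beta(t)\partial_xu=f,\qquad u(0,\cdot)=g,$$
with periodic boundary conditions in $x$. The speed $\beta$ lies in one of two classes:

- $\mathcal C_s$, the unit ball of $C^s[0,1]$, where $s>0$;
- $\mathcal C_\omega$, the real functions that extend holomorphically to $\{|z|<2\}$ with modulus at most $1$.

We write $X(t)=\int_0^t\beta$ and fix an integer frequency $K\ge3$. Unmarked function norms and inner products are those of $L^2$, and $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ depend only on the class and, for systems, on their size and the dimension.

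Let $[v](t)=v(t,2\pi)-v(t,0)$. For a weight $\lambda\ge1$, the physics-informed loss of a model $u_\theta\in H^1(\Omega)$ is
$$L(\theta)=\tfrac12\|\mathcal L(u_\theta-u)\|^2,\qquad \mathcal Lv=\big(\mathcal Dv,\ \sqrt\lambda\,v(0,\cdot),\ \sqrt\lambda\,[v]\big).$$
It involves the solution $u$ only through $f$ and $g$. To a finite family of real features $\phi_j\in H^1(\Omega)$ we associate
$$T\xi=\sum_j\xi_j\phi_j,\qquad T^*v=(\langle\phi_j,v\rangle)_j,\qquad \mathbb A_{jk}=\langle\mathcal L\phi_j,\mathcal L\phi_k\rangle .$$
For the tangent features $\phi_j=\partial_{\theta_j}u_\theta$ we write $\mathbb A(\theta)$. Gradient descent with a preconditioner $\mathbb P$, which absorbs the learning rate, is
$$\theta_{k+1}=\theta_k-\mathbb P\mathbb P^\top\nabla L(\theta_k),\qquad \lambda_{\max}(\mathbb P^\top\mathbb A\mathbb P)\le1. \tag{2.1}$$
The inequality is the usual step-size rule $\eta\le1/\lambda_{\max}$. A *rescaling* is a diagonal $\mathbb P$. It may have zero entries, so it can also select features.

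**The optimal number of gradient descent steps.** We start with linear models $u_\theta=T\theta$. These include networks of any depth, linearized at an initialization that does not depend on $\beta$. The target solutions are
$$\mathcal U_\beta=\{G_0(x-X(t))+t\,G_1(x-X(t))\},$$
where $G_0,G_1$ range over real trigonometric polynomials of degree at most $K$.

Let $N^*(K,n,\mathcal C)$ be the least $N$ for which some family of $n$ features has the following property. For every $\beta\in\mathcal C$ there are a weight $\lambda\geq1$ and a rescaling $\mathbb P$ such that (2.1), started at $\theta_0=0$, gives
$$\|u_{\theta_N}-u\|\le\tfrac12\|u\|\qquad\text{for all }u\in\mathcal U_\beta .$$
Thus the features may be designed for the class and the frequency, and the rescaling for the individual equation.

**Theorem 2.1.** *There is a constant $C_0$ such that, for $K\ge C_0$ and $n\ge K^{C_0}$,*
$$N^*(K,n,\mathcal C_s)\asymp\max\Big\{1,\Big(\frac{K^2}{(\log n)^{2s+1}}\Big)^{1/(s+1)}\Big\},$$
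$$c\exp\Big(c\,\frac{(\log K)^2}{\log n}\Big)\le N^*(K,n,\mathcal C_\omega)\le C\exp\Big(C\,\frac{(\log K)^2}{\log n}\Big).$$

The lower bounds are proved in **SM** A.5 and the upper bounds in **SM** B.3. For $s=1$ and polynomially many features, the optimum is $K/(\log K)^{3/2}$. For analytic speeds and $n=K^p$, it is $K^{\Theta(1/p)}$.

**No rescaled tangent kernel is a Green's function.** The lower bounds come from an estimate on the kernel. For $b\ge\log K$, put
$$\Gamma_s(K,b)=\max\{1,(K^2b^{-2s-1})^{1/(s+1)}\},\qquad \Gamma_\omega(K,b)=\exp\frac{(\log K)^2}{72\,b}.$$
Below, $(\mathcal C,\Gamma)$ stands for either $(\mathcal C_s,\Gamma_s)$ or $(\mathcal C_\omega,\Gamma_\omega)$. We write
$$\psi(t,x)=\cos K(x-X(t))$$
for the traveling wave. It satisfies $\|\psi\|^2=\pi$ and $\mathcal L(t\psi)=(\psi,0,0)$. The next theorem is proved in **SM** A.1–A.3.

**Theorem 2.2.** *Let $\mathcal F\subset H^1(\Omega)$ have at most $e^b$ elements, where $b\ge\log K$. There is a smooth $\beta\in\mathcal C$ such that, for every $\lambda\ge1$ and every finite family of real multiples of elements of $\mathcal F$,*
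$$\langle\psi,TT^*\psi\rangle\le \frac{C}{\Gamma(K,b)}\,\lambda_{\max}(\mathbb A). \tag{2.2}$$

For the Green's function of $\mathcal L^*\mathcal L$ one would have $\lambda_{\max}=1$, and the left side would be $\sup_v\langle v,\psi\rangle^2/\|\mathcal Lv\|^2\ge\pi/4$. Every rescaled kernel therefore falls short by a factor of order $\Gamma$, and it does so in the direction of a solution.

In $\mathcal C_s$, a small random perturbation of any speed of norm at most $1/2$, including a constant one, satisfies (2.2) with probability at least $1-e^{-b}$. In $\mathcal C_\omega$, the hard speed is a polynomial of degree at most $8b/\log K$.

Let $\kappa(\mathbb A)$ be the ratio of the largest to the smallest positive eigenvalue. Any model that can approximate the solution is then ill-conditioned (see **SM** A.4).

**Corollary 2.3.** *In Theorem 2.2, suppose that the span of the family contains a function $v$ with $\|\mathcal L(v-t\psi)\|\le1/4$. Then $\kappa(\mathbb A)\ge c\,\Gamma(K,b)$.*

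**Beyond linearized training dynamics.** Theorem 2.2 uses only the number of features that *could* occur. It therefore extends to models whose features move. Let $q\ge1$ be an integer and $R\ge\max\{K,q\}$. A model has *fan-in $q$ and size $R$* if:

- $\theta\mapsto u_\theta\in H^1(\Omega)$ is $C^1$ on $\Sigma=[-R_0,R_0]^n$, with $n,R_0\le R$;
- each $\partial_{\theta_j}u_\theta$ depends on at most $q$ coordinates of $\theta$;
- each $\partial_{\theta_j}u_\theta$ is bounded by $R$ in $H^1(\Omega)$ and is $R$-Lipschitz from $(\Sigma,|\cdot|_\infty)$ to $H^1(\Omega)$.

A shallow network $\sum_ja_j\sigma(\omega_jt+k_jx+c_j)$ with all weights trained has fan-in $4$. If $\sigma$ is $\tanh$ or $\sin$, and the width and weights are polynomial in $K$, then so is $R$.

We allow any iteration in $\Sigma$ of the form
$$\theta_{k+1}=\theta_k+\mathbb P_kv_k. \tag{2.3}$$
Here $\mathbb P_k$ has at most $R$ columns, entries in $[-R,R]$, and at most $q$ nonzero entries per column. Preconditioned gradient descent is the case $v_k=-\mathbb P_k^\top\nabla L(\theta_k)$. For $\Lambda\ge1$, a step is *$\Lambda$-stable* if $\lambda_{\max}(\mathbb P_k^\top\mathbb A(\theta)\mathbb P_k)\le\Lambda$ on the segment from $\theta_k$ to $\theta_{k+1}$. The following is proved in **SM** A.5.

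**Theorem 2.4.** *Consider a model of fan-in $q$ and size $R$, and let $\Gamma=\Gamma(K,Cq^2\log R)$. There is $\beta\in\mathcal C$ such that, for every $\lambda\ge1$, every iteration (2.3) with $\Lambda$-stable steps satisfies*
$$|\langle u_{\theta_N}-u_{\theta_0},\psi\rangle|\le C\sqrt{\Lambda/\Gamma}\,\sum_{k<N}|v_k|. \tag{2.4}$$
*Suppose moreover that $u\in\{\psi,t\psi\}$, that $|\langle u_{\theta_0},\psi\rangle|\le\frac12$, and that $\|u_{\theta_N}-u\|\le\frac12\|u\|$. Then:*

1. *If the sufficient decrease condition $L(\theta_{k+1})\le L(\theta_k)-\gamma|v_k|^2$ holds for all $k$ and some $\gamma>0$, then $N\ge c\,\gamma\,\Gamma/(\Lambda L(\theta_0))$.*
2. *If $|v_k|\le M$ for all $k$, then $N\ge c\sqrt{\Gamma/\Lambda}\,/M$.*

The parameters may travel far from their initial values, and the $\mathbb P_k$ may be chosen with full knowledge of the solution. For zero initial output and $u=t\psi$, we have $L(\theta_0)=\pi/2$ for every $\lambda$. Under sufficient decrease, shallow feature learning therefore cannot improve the order of the training time on $\mathcal C_s$ over the best linear model of polynomial size.

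**The Helmholtz equation.** The obstruction also occurs in stationary problems. Write $\|v\|_K^2=\|v\|^2+K^{-2}\|\nabla v\|^2$. On $(0,1)$, let
$$\mathcal Dv=K^{-1}(v''+K^2\mu(x)v),\qquad\mathcal Lv=(\mathcal Dv,\,v(0),\,v'(0)/K),$$
and let $u$ solve $\mathcal Lu=(0,1,0)$. We prove the following in **SM** A.6.

**Theorem 2.5.** *Let $s\ge1/2$. For any $n\ge K$ features in $H^2(0,1)$ there is $\mu$ with $\|\mu-1\|_{C^s}\le\frac12$ and $\|u\|_K\le C$ such that, for every rescaling, (2.1) started at $0$ satisfies*
$$\|u_{\theta_N}-u\|_K\ge c\qquad\text{for all }N\le c\,\Gamma_s(K,\log n).$$

**Remark 2.6.** Elliptic equations behave differently. On a torus, let $\mathcal D=1-a(x):\nabla^2$ with $a$ uniformly elliptic and bounded in $C^s$. Elliptic regularity gives $\|\mathcal Dv\|\asymp\|v\|_{H^2}$. Hence Fourier features rescaled by $(1+|k|^2)^{-1}$ have a bounded condition number for the whole class.

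## 3 Attaining and overcoming the barrier.

**Attaining the lower bound with redundant features.** Our construction has two ingredients. On a short time interval few speeds can be told apart, so the model can hold features for each of them. In addition, random features, of a number exponential in $b$, can be rescaled to amplify any one direction by a factor $b$ without amplifying the others. The second ingredient gives the sharp power of $\log n$. The next theorem is proved in **SM** B.2.

**Theorem 3.1.** *Let $b\ge\log K$, let $J\le2K$ be a positive integer, and put $\ell=1/J$. Suppose that on each interval*
$$I_\nu=[(\nu-1)\ell,(\nu+1)\ell]\cap[0,1],\qquad 0\le\nu\le J,$$
*the class $\mathcal C$ is covered by $e^{C_1b}$ sup-norm balls of radius $\sqrt b/(K\ell)$. Then there is a linear model with at most $e^{Cb}$ features, with $C$ depending also on $C_1$, that has the following property. For each $\beta\in\mathcal C$ there is a rescaling for which (2.1), with $\lambda=1$ and $\theta_0=0$, gives*
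$$\|u_{\theta_N}-u\|^2\le C\,(K^{-2}+J^2/N)\,\|u\|^2\qquad\text{for all }u\in\mathcal U_\beta .$$

**Hyperbolic systems in any dimension.** Let $\mathcal D=\partial_t+\sum_{l=1}^dA_l(t,x)\partial_{x_l}$ on $(0,1)\times\mathbb T^d$. The matrices $A_l$ are symmetric, with entries in the unit ball of $C^s$ and $s\ge1$. Take $\mathcal Lv=(\mathcal Dv,v(0,\cdot))$ and $f=0$. Space-dependent coefficients and higher dimensions do not change the exponent (see **SM** B.4).

**Theorem 3.2.** *There is a linear model with at most $K^C$ features such that each of these systems has a rescaling for which (2.1), started at $0$, gives*
$$\|u_{\theta_N}-u\|^2\le C\,(K^{-2}+K^{2/(s+1)}/N)\,\|g\|^2$$
*for all trigonometric polynomials $g$ of degree at most $K$. Conversely, for any $n\ge K$ features there are such a system and such a $g$ for which every rescaling needs at least $c\,\Gamma_s(K,\log n)$ steps to reach relative error $1/2$.*

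**Overcoming the lower bound with depth.** By Theorem 2.4, a fast model with diagonal learning rates needs features that depend on many trained parameters. Composition provides them. We return to the scalar equation, with $f=0$ and $\lambda=1$, and consider
$$u_\theta(t,x)=U(x-Y(t)),\qquad Y(t)=\sum_{j=1}^m\vartheta_j\int_0^t\sqrt m\,\mathbf 1_{[(j-1)/m,\,j/m]} . \tag{3.1}$$
Here $U$ is a trigonometric polynomial of degree at most $K$. The parameters are $\vartheta$ and the coefficients of $U$ in the orthonormal Fourier basis. This network has a hidden layer of ramp units, a hidden layer of sinusoidal units, and a skip connection for $x$. We initialize at $\vartheta=0$ and $U=\pi^{-1/2}\cos$.

**Theorem 3.3.** *Let $0<\delta<1$, and let $g$ be a trigonometric polynomial of degree at most $K$ with $\|g\|\ge1$. There are $m\le(K/\delta)^C$ and $N_1\le C\log(K/\delta)$, independent of $\beta$ and $g$, with the following property. Take $N_1$ gradient steps on $\vartheta$ with learning rate $1/4$, and then $\lceil\log_2(1/\delta)\rceil$ steps on $U$ with learning rate $1/2$. For every $\beta\in\mathcal C$, the result satisfies*
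$$\|u_\theta-u\|\le4\delta\|u\|.$$
*All steps are $1$-stable and satisfy sufficient decrease with $\gamma=1/2$.*

The proof is in **SM** B.5. For $g=\cos Kx$ we have $u=\psi$, $\langle u_{\theta_0},\psi\rangle=0$ and $L(\theta_0)\le C$. So this training obeys the same rules as item 1 of Theorem 2.4. Under those rules, on $\mathcal C_s$, shallow networks of polynomial size need at least $K^{2/(s+1)-o(1)}$ steps, while (3.1) needs $O(\log K)$.

**What the bounds say about available training strategies.**

**Loss weights and hard constraints.** The lower bounds are uniform in $\lambda\ge1$. The solution $t\psi$ is periodic and vanishes at $t=0$, so they also cover models that impose these conditions exactly.

**Adaptive optimizers.** Consider Adam with a fixed learning rate, no bias correction, and decay rates satisfying $\gamma_1^4<\gamma_2$. It has the form (2.3) with diagonal $\mathbb P_k$ and
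$$v_k=-(1-\gamma_1)\sum_{j\le k}\gamma_1^{k-j}\,\mathbb P_k\nabla L(\theta_j),\qquad \mathbb P_k\preceq\gamma_2^{-(k-j)/4}\,\mathbb P_j .$$
Stability gives $|\mathbb P_j\nabla L(\theta_j)|^2\le2\Lambda L(\theta_j)$. Hence item 2 of Theorem 2.4 applies to every stable run with bounded loss.

**Domain decomposition.** A sum of windowed subnetworks (Moseley et al., 2021), each with at most $q$ parameters, has fan-in $q$ whatever their depth. Theorem 2.4 allows a full matrix preconditioner on each subnetwork. For polynomial $R$, a bounded training time on $\mathcal C_s$ then requires $q\ge cK^{1/(2s+1)}/\sqrt{\log K}$.

**Second-order optimizers.** For a linear model, Newton and energy natural gradient methods (Müller & Zeinhofer, 2023) reach a minimizer in one step. Theorem 2.4 shows that no factor $\mathbb P$ with boundedly many polynomially bounded entries per column can replace them.

## 4 Discussion.

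**Summary.** Rescaling a fixed model preconditions periodic elliptic problems, but it cannot precondition advection or waves in a variable medium. For advection we found the trade-off between the number of features and the training time, with the exact order for $C^s$ speeds. Shallow feature learning does not improve this order, whereas a compositional model does so exponentially.

**Related Work.** Our starting point is De Ryck et al. (2024), whose lower bound on the condition number concerns unscaled Fourier features for the Poisson equation. Wang et al. (2022) analyze the tangent kernel of wide physics-informed networks. Rathore et al. (2024) deduce ill-conditioning from an assumed decay of eigenvalues. These results concern a given kernel, while ours hold for all features and all rescalings.

On the constructive side, Molina et al. (2026) adapt the initialization of Fourier features to the symbol of a constant-coefficient operator. He et al. (2026) precondition elliptic residuals with a Green's function. Diagonal scaling of multilevel systems for elliptic operators is classical (Dahmen & Kunoth, 1992), and Bachmayr et al. (2026) use it in network training.

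The two closest works come from numerical analysis. Grohs & Obermeier (2014), building on work of Grohs, show that one ridgelet frame can be rescaled to precondition transport in every constant direction. Stolk (2010) constructs frames for the Helmholtz equation that depend on the medium, and argues from phase-space tilings that this dependence is needed. Theorems 2.2 and 2.5 prove a quantitative version of that necessity for arbitrary redundant dictionaries. We know of no earlier bound of this kind.

Several tools are borrowed. Our upper bounds use stable splittings as in Xu (1992). Lemma B.2 is a form of importance sampling, whose cost is exponential in the relative entropy (Chatterjee & Diaconis, 2018). Bounding the length of a training path by the dissipated loss is standard; see Wojtowytsch & E (2020). Learning characteristic coordinates, as in (3.1), is the idea behind Lagrangian networks (Mojgani et al., 2023). Algorithmic depth separations such as that of Safran & Lee (2022) rest on the shallow network being unable to approximate the target. Our lower bound holds even when the model represents it accurately.

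**Limitations and Future Work.** The lower bounds are worst-case statements over the coefficient class, for the exactly integrated strong-form loss and stable steps. They do not cover dense preconditioners, changes to the loss such as time marching, or large fully connected deep networks outside the lazy regime. We do not claim that Theorem 2.5 or item 2 of Theorem 2.4 is sharp. The models in Theorems 3.1 and 3.2 establish optimality and are not practical proposals, since we do not bound the cost of computing their rescalings. Theorem 3.3 uses a network designed for speeds that depend only on time. Whether depth gives the same gain for space-dependent speeds and nonlinear equations remains open.

---

# Supplementary material

## A Details for Section 2

### A.1 Reduction to one variable

For $v\in H^1(\Omega)$ put $\hat v(t)=\int_0^{2\pi}v(t,x)e^{-iKx}dx$ and $w_v=e^{iKX}\hat v$. Integration by parts in $x$ gives
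$$w_v'=e^{iKX}(\widehat{\mathcal Dv}-\beta[v]).$$
Since $|\beta|\le1$, $\lambda\ge1$ and $\sqrt{4\pi+1}<4$,
$$\langle v,\psi\rangle=\operatorname{Re}\int_0^1w_v,\qquad\Big|\int_0^1w_v\Big|\le|w_v(0)|+\|w_v'\|\le4\|\mathcal Lv\|. \tag{A.1}$$

Let $F$ be a real linear functional with $|F(v)|\le M\|\mathcal Lv\|$. Then
$$\sum_jF(\phi_j)^2=\sup_{|\xi|=1}F(T\xi)^2\le M^2\lambda_{\max}(\mathbb A).$$
This has two consequences. First, $\langle\psi,TT^*\psi\rangle\le16\lambda_{\max}(\mathbb A)$ for every speed, so (2.2) needs proof only when $\Gamma$ exceeds a constant. Second, taking real and imaginary parts, the functions $w_j=w_{\phi_j}$ satisfy
$$\sum_j\Big|\int_0^1w_j'\,z\Big|^2\le\Lambda_0\|z\|^2\qquad\text{for all }z\in L^2(0,1;\mathbb C), \tag{A.2}$$
with $\Lambda_0=32\lambda_{\max}(\mathbb A)$. For an indicator function $z$, (A.2) reads
$$\sum_j|w_j(t)-w_j(t')|^2\le\Lambda_0|t-t'|. \tag{A.3}$$
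To prove Theorem 2.2, it remains to choose $\beta$ so that (A.2) forces $\sum_j|\int w_j|^2\le C\Lambda_0/\Gamma$.

### A.2 Proof of Theorem 2.2 for $\mathcal C_s$

Let $b\ge1$, $\alpha=b^{-1/2}$ and $B=\lceil64b\rceil$. Let $m$ be a positive multiple of $B$, and put $h=1/m$ and $t_\nu=\nu h$.

**Lemma A.1.** *Let $\mathcal V$ be a set of at most $e^b$ pairs $(a,a')\in\mathbb C^m\times\mathbb C^m$. With probability at least $1-e^{-b}$, independent uniform signs $\epsilon_0,\dots,\epsilon_{m-1}$ have the following property. Suppose that finitely many $w_j\in H^1(0,1;\mathbb C)$ satisfy (A.2), and that for each $j$ some real multiple $(a,a')$ of a pair in $\mathcal V$ satisfies*
$$w_j(t_\nu)=a_\nu,\qquad w_j(t_\nu+h/2)=e^{i\alpha\epsilon_\nu}a'_\nu\qquad(0\le\nu<m).$$
*Then $\sum_j|\int_0^1w_j|^2\le C(b/m)^2\Lambda_0$.*

*Proof.* Let $\sigma=\sin\alpha\ge\alpha/2$ and $y=a'-a\cos\alpha$. Partition the indices into consecutive blocks of length $B$, and let $Q$ replace each entry by its block average. Then $|Qa|_\infty\le B^{-1/2}|Qa|$.

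*Choice of the signs.* Hoeffding's inequality, applied to real and imaginary parts, gives
$$\Pr\Big(\Big|\sum_\nu\epsilon_\nu z_\nu\Big|>4\sqrt b\,|z|\Big)\le4e^{-8b}\qquad(z\in\mathbb C^m).$$
Outside an event of probability $8e^{-7b}\le e^{-b}$, all pairs in $\mathcal V$ therefore satisfy
$$\Big|\sum_\nu\epsilon_\nu y_\nu\Big|\le4\sqrt b\,|y|,\qquad\Big|\sum_\nu\epsilon_\nu(Qa)_\nu\overline{y_\nu}\Big|\le4\sqrt{b/B}\,|Qa||y|\le\tfrac12|Qa||y|. \tag{A.4}$$
By homogeneity, so do their multiples. Fix such signs.

*One function.* For $w=w_j$, define
$$\rho_\nu=e^{-i\alpha\epsilon_\nu}\big(w(t_\nu+h/2)-w(t_\nu)\big)=y_\nu+i\sigma\epsilon_\nu a_\nu .$$
With $\epsilon$ acting entrywise, the second bound in (A.4) gives
$$|y+i\sigma\epsilon\,Qa|^2\ge|y|^2+\sigma^2|Qa|^2-\sigma|Qa||y|\ge\tfrac12|y|^2 .$$
Hence $|y|\le\sqrt2\,(|\rho|+\sigma|a-Qa|)$. Also,
$$i\sigma\sum_\nu a_\nu=\sum_\nu\epsilon_\nu\rho_\nu-\sum_\nu\epsilon_\nu y_\nu .$$
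The first bound in (A.4) now yields
$$\Big|\sum_\nu a_\nu\Big|\le\sigma^{-1}\Big|\sum_\nu\epsilon_\nu\rho_\nu\Big|+6\sqrt b\,\big(\sigma^{-1}|\rho|+|a-Qa|\big). \tag{A.5}$$

*Summation over $j$.* The quantity $\sum_\nu\epsilon_\nu\rho_\nu$ equals $\int w'z$ for a function $z$ that is independent of $j$ and has $|z|\le1$. By (A.2), its squared moduli sum to at most $\Lambda_0$. By (A.3) and Jensen's inequality,
$$\sum_j|\rho|^2\le\Lambda_0,\qquad\sum_j|a-Qa|^2\le m\cdot Bh\,\Lambda_0=B\Lambda_0 .$$
Finally,
$$\int_0^1w-h\sum_\nu a_\nu=\sum_\nu\int_{t_\nu}^{t_{\nu+1}}(t_{\nu+1}-t)\,w'(t)\,dt,$$
and the squared moduli of this quantity sum to at most $h^2\Lambda_0$. Since $\sigma^{-2}\le4b$, (A.5) gives
$$\sum_j\Big|\int_0^1 w_j\Big|^2\le Ch^2(1+b+b^2+bB)\Lambda_0\le C(b/m)^2\Lambda_0 .\qquad\square$$

We now construct the speed. Let $m$ be the largest multiple of $B$ with
$$m\le c_s(K\sqrt b)^{1/(s+1)},$$
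where $c_s\le1$ is a small constant. If $m=0$, then $\Gamma_s\le C$ and there is nothing to prove. Otherwise $(m/b)^2\ge c\,\Gamma_s$.

Fix a real $\zeta\in C_c^\infty(0,1)$ equal to $1$ near $1/2$, and any smooth $\beta_0$ with $\|\beta_0\|_{C^s}\le1/2$. Set
$$\Theta(t)=\alpha\sum_{\nu=0}^{m-1}\epsilon_\nu\,\zeta(mt-\nu),\qquad\beta=\beta_0+\Theta'/K. \tag{A.6}$$
For small $c_s$ we have $\|\Theta'/K\|_{C^s}\le C\alpha m^{s+1}/K\le1/2$, so $\beta\in\mathcal C_s$.

With $X_0=\int_0^t\beta_0$, we have $w_\phi=e^{i\Theta}\cdot e^{iKX_0}\hat\phi$. The second factor does not depend on the signs, while $\Theta(t_\nu)=0$ and $\Theta(t_\nu+h/2)=\alpha\epsilon_\nu$. Apply Lemma A.1 to the values of $e^{iKX_0}\hat\phi$ at these points, for $\phi\in\mathcal F$. Together with A.1, this proves (2.2). The smoothness of $\beta_0$ served only to make $\beta$ smooth. $\square$

### A.3 Proof of Theorem 2.2 for $\mathcal C_\omega$

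We use Pólya's inequality (see Aigner & Ziegler, 2018): a monic real polynomial $p$ of degree $j\ge1$ satisfies $|\{t\in\mathbb R:|p(t)|\le\delta\}|\le4\delta^{1/j}$.

Put
$$r=\lfloor8b/\log K\rfloor+1\le9b/\log K,\qquad\eta=300K^{-1/(8r)}\le300/\Gamma_\omega .$$
We may assume $b\le(\log K)^2/108$ and $\eta\le1$, since otherwise $\Gamma_\omega\le300$. Then $4^r\le K^{1/8}$, $8K^{-1/8}<1$ and $\eta\ge K^{-1/4}$.

Consider the speeds
$$\beta(t)=\sum_{j<r}c_jt^j,\qquad c_j\in[0,4^{-j-1}]\cap K^{-1/4}\mathbb Z .$$
They belong to $\mathcal C_\omega$ and take values in $[0,1/3]$ on $[0,1]$. There are at least $(4^{-r}K^{1/4})^r\ge K^{r/8}>e^b$ of them. With $\tau=1/K$, define
$$\mathcal E(w)=\int_0^1\Big|w-\int_0^1w\Big|^2+\frac1\tau\int_0^{1-\tau}|w(t+\tau)-w(t)|^2dt .$$
Say that $\phi$ *serves* $\beta$ if $|\int w_\phi|^2>\eta\,\mathcal E(w_\phi)$, where $w_\phi$ is formed with $\beta$. We claim that each $\phi$ serves at most one of these speeds.

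Suppose that $\phi$ serves two distinct speeds $\beta_1,\beta_2$. Normalize so that $\|\hat\phi\|_{L^1}=1$. Then $\mathcal E(w_\phi)<1/\eta$ for both speeds, and $\|\hat\phi\|^2\le2/\eta$. For each speed,
$$|w_\phi(t+\tau)-w_\phi(t)|=\big|\hat\phi(t+\tau)-e^{-iK(X(t+\tau)-X(t))}\hat\phi(t)\big| .$$
Let $p(t)=K\int_t^{t+\tau}(\beta_1-\beta_2)$. On $[0,1-\tau]$ we have $|p|\le1$, and hence $|e^{ip}-1|\ge|p|/2$. The triangle inequality gives
$$\|p\,\hat\phi\|_{L^2(0,1-\tau)}\le4\sqrt{\tau/\eta}\le4K^{-3/8}.$$
Consequently, at least half of the $L^1$ mass of $\hat\phi$ lies on
$$E=\{t\in[0,1-\tau]:|p(t)|\le8K^{-3/8}\}\cup[1-\tau,1].$$
By the Cauchy–Schwarz inequality, $|E|\ge\eta/8>37K^{-1/(8r)}$.

On the other hand, $p$ has the same degree $j<r$ and the same leading coefficient as $\beta_1-\beta_2$. That coefficient has modulus at least $K^{-1/4}$. If $j=0$, the first set in the definition of $E$ is empty. If $j\geq1$, Pólya's inequality bounds its measure by $4(8K^{-1/8})^{1/j}\le32K^{-1/(8r)}$. In both cases $|E|\le33K^{-1/(8r)}$. This contradiction proves the claim.

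There are more speeds than elements of $\mathcal F$, so some speed is served by no element and hence by no multiple of one. For that speed, (A.3) gives
$$\sum_j\Big|\int_0^1 w_j\Big|^2\le\eta\sum_j\mathcal E(w_j)\le2\eta\Lambda_0 .\qquad\square$$

### A.4 Proof of Corollary 2.3

We have $\langle t\psi,\psi\rangle=\pi/2$. By (A.1), $\langle v,\psi\rangle\ge\pi/2-1>1/2$. Also $\|\mathcal Lv\|\le\sqrt\pi+1/4<3$.

Write $v=T(\xi+\xi_0)$ with $\xi_0\in\ker\mathbb A$ and $\xi\perp\ker\mathbb A$. Then $\mathcal LT\xi_0=0$, so $\langle T\xi_0,\psi\rangle=0$ by (A.1). If $\lambda_+$ is the smallest positive eigenvalue, then $|\xi|^2\le9/\lambda_+$. Therefore
$$\tfrac14\le|\xi|^2\,|T^*\psi|^2\le C\kappa(\mathbb A)/\Gamma .\qquad\square$$

### A.5 Proof of Theorem 2.4 and of the lower bounds in Theorem 2.1

*A finite dictionary.* For $\theta\in\Sigma$ and a matrix $\mathbb P$ as in (2.3), the preconditioned features are $\phi_j=\sum_l\mathbb P_{lj}\,\partial_{\theta_l}u_\theta$. Their matrix is $\mathbb P^\top\mathbb A(\theta)\mathbb P$.

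Round the entries of $\theta$ and $\mathbb P$ towards zero to multiples of $R^{-6}$, and call the resulting features $\tilde\phi_j$. Then $\|\phi_j-\tilde\phi_j\|_{H^1}\le q(R^{-5}+R^{-4})\le2R^{-3}$, so
$$\sum_j\|\phi_j-\tilde\phi_j\|_{H^1}^2\le4R^{-5}\le K^{-2}. \tag{A.7}$$
Each $\tilde\phi_j$ is a sum of $q$ terms. Each term is determined by one index and $q+1$ rounded numbers. Hence all possible $\tilde\phi_j$ form a set $\mathcal F$ with
$$|\mathcal F|\le\big(R\,(3R^7)^{q+1}\big)^q\le\exp(Cq^2\log R).$$
Let $\beta$ be the speed that Theorem 2.2 assigns to $\mathcal F$.

*One step.* Suppose that $\lambda_{\max}(\mathbb P^\top\mathbb A(\theta)\mathbb P)\le\Lambda$ for some $\lambda\ge1$. The same then holds for $\lambda=1$, where $\|\mathcal Lv\|\le C\|v\|_{H^1}$ by the trace theorem. By (A.7), the matrix of the $\tilde\phi_j$ with $\lambda=1$ has norm at most $C\Lambda$. Using (2.2), (A.7) and $\Gamma\le K^2$, we get
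$$\Big(\sum_j\langle\phi_j,\psi\rangle^2\Big)^{1/2}\le C\sqrt{\Lambda/\Gamma}+\sqrt\pi/K\le C\sqrt{\Lambda/\Gamma}.$$
Along the segment $\theta_k+\tau\mathbb P_kv_k$, $0\le\tau\le1$, the derivative of $\langle u_\theta,\psi\rangle$ is $\sum_j(v_k)_j\langle\phi_j,\psi\rangle$. Integrating in $\tau$ and summing over $k$ proves (2.4).

*Counting steps.* For $u\in\{\psi,t\psi\}$, relative error at most $1/2$ implies
$$\langle u_{\theta_N},\psi\rangle\ge\langle u,\psi\rangle-\tfrac12\|u\|\|\psi\|\ge\tfrac\pi2\big(1-3^{-1/2}\big)>0.6 .$$
Thus $\sum_k|v_k|\ge c\sqrt{\Gamma/\Lambda}$, which gives item 2. Under sufficient decrease, $\sum_k|v_k|^2\le L(\theta_0)/\gamma$. The Cauchy–Schwarz inequality then gives item 1.

*Linear models.* Apply Theorem 2.2 directly to the $n$ features, with $b=\log n$. Rescaled features are multiples of these, so (2.4) holds with $\Lambda=1$, without rounding or size restrictions. The loss is quadratic, so (2.1) satisfies sufficient decrease with $\gamma=1/2$. For $u=t\psi\in\mathcal U_\beta$ we have $L(0)=\pi/2$ for every $\lambda$. Hence $N^*\ge c\,\Gamma(K,\log n)$. $\square$

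### A.6 Proof of Theorem 2.5

Let $b=\log n$ and choose $m$ as in A.2. If $m=0$, then $\Gamma_s\le C$. For small $c$ the claim then concerns only $N=0$, and $\mu=1$ suffices.

Otherwise $b\le m$, so $m^{s+1/2}\le K$. Since $s\ge1/2$, this gives $m\le K$. Take $\Theta$ from (A.6), put $\beta=\Theta'/K$, and define
$$z=(1+\beta)^{-1/2}e^{i(Kx+\Theta)},\qquad\mu=(1+\beta)^2+\frac1{K^2}\Big(\frac{\beta''}{2(1+\beta)}-\frac{3(\beta')^2}{4(1+\beta)^2}\Big).$$
Direct differentiation gives $z''+K^2\mu z=0$. The $j$-th derivative of $\beta$ is bounded by $C_jc_s^{s+1}m^{j-s}$. Since $m\le K$, the same holds for $\mu-1$. For small $c_s$ we therefore have $\|\mu-1\|_{C^s}\le1/2$, $|z|\le C$ and $|z'|\le CK$. Near $0$ we have $z=e^{iKx}$, so $u=\operatorname{Re}z$ and $\|u\|_K\le C$.

Let $w_v=K^{-1}(v'z-vz')$. Then $w_v'=z\,\mathcal Dv$, so the rescaled features satisfy (A.2) with $\Lambda_0\le C$. Near the points $t_\nu$ and $t_\nu+h/2$, the function $\Theta$ is constant, and there
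$$w_v=e^{i\Theta}\cdot e^{iKx}(v'/K-iv).$$
The second factor does not depend on the signs, so Lemma A.1 applies. For suitable signs, $F(v)=\int_0^1w_v$ satisfies $\sum_j|F(\mathbb P_{jj}\phi_j)|^2\le C/\Gamma_s$ for every rescaling allowed in (2.1).

As in A.5, it follows that $|F(u_{\theta_N})|\le C\sqrt{N/\Gamma_s}$. Finally, $w_u\equiv-i$ and $|F(v)|\le C\|v\|_K$. Hence
$$C\|u_{\theta_N}-u\|_K\ge1-C\sqrt{N/\Gamma_s}.\qquad\square$$

## B Details for Section 3

### B.1 Two auxiliary results

**Lemma B.1.** *For a linear model, iteration (2.1) with $\theta_0=0$ satisfies, for every $\xi$ and $N\geq1$,*
$$\|\mathcal L(u_{\theta_N}-u)\|\le\|\mathcal L(T\mathbb P\xi-u)\|+|\xi|/\sqrt N .$$

*Proof.* Let $M=\mathcal LT\mathbb P$, so that $\|M\|\le1$. The residual after $N$ steps is $-(I-MM^*)^N\mathcal Lu$. Write $\mathcal Lu=M\xi+(\mathcal Lu-M\xi)$. The claim follows from $\|I-MM^*\|\le1$ and
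$$\|(I-MM^*)^NM\|^2\le\max_{0\le x\le1}x(1-x)^{2N}\le1/N .\qquad\square$$

All features constructed below are periodic in $x$. The standard energy estimate $\|v\|\le C\|\mathcal Lv\|$ therefore turns Lemma B.1 into an $L^2$ error bound.

**Lemma B.2.** *For $\rho\ge1$ there is a set $\mathcal G\subset\mathbb R^D$ with $|\mathcal G|\le CD^3e^{4\rho}$ that has the following property. For every $v$ with $|v|^2\le\rho$ there are weights $p_z\ge0$ such that the map $S\xi=\sum_{z\in\mathcal G}\xi_zp_zz$ satisfies*
$$vv^\top\preceq SS^\top\preceq8vv^\top+14I .$$
*In particular, $v=S\xi$ for some $|\xi|\le1$. Moreover, $\|MS\|^2\le8\|Mv\|^2+14\|M\|^2$ for every linear map $M$ into a Hilbert space.*

*Proof.* Take a $1$-net of the ball $\{|v|^2\le\rho\}$, contained in that ball, with at most $(3\sqrt\rho)^D$ points. For a net point $v_0$ and a standard Gaussian vector $z$, let $\omega(z)=\exp(v_0\cdot z-|v_0|^2/2)$. Then
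$$\mathbb E\,\omega zz^\top=I+v_0v_0^\top,\qquad\mathbb E\,\omega^2|z|^4\le(\mathbb E\,\omega^4)^{1/2}(\mathbb E|z|^8)^{1/2}\le11D^2e^{3\rho}.$$
Draw a batch of $\lceil88D^2e^{3\rho}\rceil$ samples, and let $W$ be the empirical mean of $\omega zz^\top$. By Chebyshev's inequality in the Frobenius norm, $\|W-I-v_0v_0^\top\|\le1/2$ with probability at least $1/2$.

Draw $\lfloor D\log_2(3\sqrt\rho)\rfloor+1$ independent batches. With positive probability, every net point has a batch for which this bound holds. Let $\mathcal G$ be the union of the batches in such an outcome.

Given $v$, choose a net point with $|v-v_0|\le1$ and its matrix $W$. Then
$$vv^\top\preceq2v_0v_0^\top+2I\preceq4W\preceq4v_0v_0^\top+6I\preceq8vv^\top+14I .$$
Choose the weights so that $SS^\top=4W$. $\square$

### B.2 Proof of Theorem 3.1

*The features.* Let $\chi_\nu$ be the hat function with peak at $\nu\ell$ and support $I_\nu$. Put $s'=\min\{s,1\}$ for $\mathcal C_s$, and $s'=1$ for $\mathcal C_\omega$. Let $\mathcal I$ be piecewise linear interpolation on the uniform mesh of width $\ell K^{-\lceil4/s'\rceil}$. Let $E_\nu$ consist of the continuous complex piecewise linear functions on this mesh that vanish wherever $\chi_\nu$ does. Its real dimension is at most $K^C$.

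For each $0\le k\le K$, each $\nu$, and each center $\tilde\beta$ of the covering on $I_\nu$, give $E_\nu$ the Euclidean norm
$$\|a\|_*^2=\|a'+ik\tilde\beta a\|^2+b\,\ell^{-2}\|a\|^2 .$$
Apply Lemma B.2 in this real space, with $\rho=C_2b$ and $C_2$ fixed below. For each $z\in\mathcal G$, include the features $\operatorname{Re}(z(t)e^{ikx})$ and $\operatorname{Re}(iz(t)e^{ikx})$. Since $b\ge\log K$, there are at most $e^{Cb}$ features in all.

*The rescaling.* Given $\beta$, select for each $\nu$ a center $\tilde\beta$ within $\sqrt b/(K\ell)$ of it. Give zero weight to the features of all other centers. Write $D_ka=a'+ik\beta a$. On $E_\nu$,
$$\|D_ka\|^2\le2\|a\|_*^2,\qquad\|a\|_*^2\le2\|D_ka\|^2+3b\,\ell^{-2}\|a\|^2. \tag{B.1}$$

Define $v_{k\nu}=\sqrt\ell\,\mathcal I(\chi_\nu e^{-ikX})\in E_\nu$. Between consecutive multiples of $\ell$, the derivative of $\chi_\nu e^{-ikX}$ has $s'$-Hölder seminorm at most $CK^2$. The interpolation error is therefore at most $CK^{-2}$ in $W^{1,\infty}$. Since $D_k(\chi_\nu e^{-ikX})=\chi_\nu'e^{-ikX}$, we obtain
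$$\|D_kv_{k\nu}\|\le C,\qquad\|v_{k\nu}\|\le\sqrt2\,\ell .$$
By (B.1), $\|v_{k\nu}\|_*^2\le C_2b$ for a suitable constant $C_2$.

Scale the two features belonging to each $z$ by the weight that Lemma B.2 assigns to $z$ for the vector $v_{k\nu}$. Let $S_{k\nu}$ be the corresponding map, extended to complex coefficients. The lemma and (B.1) give
$$\|D_kS_{k\nu}\xi\|\le C|\xi| .$$

*The largest eigenvalue.* The rescaled model has output $\operatorname{Re}\sum_{k,\nu}(S_{k\nu}\xi_{k\nu})e^{ikx}$. Different $k$ are orthogonal, and almost every $t$ lies in two intervals $I_\nu$. Only $E_0$ contributes at $t=0$. For $a\in E_0$ we have $a(\ell)=0$, so $|a(0)|\le\|D_ka\|$.

It follows that $\mathcal L$ of the output has norm at most $C|\xi|$. After dividing all weights by a constant, $\lambda_{\max}(\mathbb P^\top\mathbb A\mathbb P)\le1$.

*Representing the solution.* Write $u\in\mathcal U_\beta$ as
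$$u=\operatorname{Re}\sum_{k=0}^K(c_k+tc_k')e^{ik(x-X)},$$
with $c_0,c_0'$ real. Then $\|u\|^2\asymp\sum_k(|c_k|^2+|c_k'|^2)$. Hat functions reproduce affine functions, so
$$\mathcal Iu=\operatorname{Re}\sum_{k,\nu}\ell^{-1/2}(c_k+\nu\ell c_k')\,v_{k\nu}\,e^{ikx}.$$
By Lemma B.2, $\mathcal Iu=T\mathbb P\xi$ with $|\xi|^2\le C\ell^{-1}(J+1)\|u\|^2\le CJ^2\|u\|^2$. The interpolation estimate gives $\|\mathcal L(\mathcal Iu-u)\|\le CK^{-1}\|u\|$. Lemma B.1 concludes the proof. $\square$

### B.3 Proof of the upper bounds in Theorem 2.1

We verify the covering hypothesis of Theorem 3.1 for each $b\ge\log K$.

*The class $\mathcal C_s$.* By Kolmogorov & Tikhomirov (1959), the unit ball of $C^s[0,1]$ is covered by $\exp(C\delta^{-1/s})$ sup-norm balls of radius $\delta$. Let
$$J=\big\lceil(Kb^{-s-1/2})^{1/(s+1)}\big\rceil,\qquad\delta=\sqrt b/(K\ell)\ge1/K .$$
On $I_\nu$, split $\beta$ into its Taylor polynomial of degree $\lceil s\rceil-1$ and a remainder. The polynomials are covered to accuracy $\delta/2$ by $K^C$ functions. After rescaling $I_\nu$ to $[0,1]$, the remainder has $C^s$ norm at most $C\ell^s$. Since
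$$\ell^s/\delta=K\ell^{s+1}/\sqrt b\le b^s,$$
the remainders are covered to accuracy $\delta/2$ by $e^{Cb}$ functions. The hypothesis holds, and $J^2\le4\Gamma_s(K,b)$.

*The class $\mathcal C_\omega$.* Let $r=\lceil b/\log K\rceil$ and $J=2\lceil K^{1/r}\rceil$. By Cauchy's estimates, the Taylor coefficients of $\beta$ at $\nu\ell$ have modulus at most $1$. Keep the first $r$ and round them to the nearest multiples of $1/K$. The error on $I_\nu$ is at most
$$2\ell^r+1/K\le2/K\le1/(K\ell).$$
There are at most $(2K+1)^r\le e^{Cb}$ such polynomials. The hypothesis holds, and $J^2\le16\exp(2(\log K)^2/b)$.

In both cases take $b=(\log n)/C_0$ with $C_0$ large, and add zero features to reach exactly $n$. For $K\ge C_0$, Theorem 3.1 gives $N^*\le CJ^2$. $\square$

### B.4 Proof of Theorem 3.2

*The features.* Let $1/\ell=\lceil K^{1/(s+1)}\rceil$. Take a Lipschitz partition of unity $(\chi_\nu)$ in space-time, with supports of diameter at most $C\ell$, bounded overlap, and $|\nabla\chi_\nu|\le C/\ell$. Let $V$ be the space of continuous piecewise linear vector functions on a regular mesh of width comparable to $K^{-4}$.

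On each support, rounded Taylor polynomials provide a list of $K^C$ coefficient fields. Every admissible field is within $C\ell^s+C/K\le C/(K\ell)$ of one of them. For each listed operator $\tilde{\mathcal D}$, include as features a basis of $\chi_\nu V$ that is orthonormal for
$$\|w\|_*^2=\|\tilde{\mathcal D}w\|^2+\|w(0,\cdot)\|^2+\ell^{-2}\|w\|_K^2 .$$
This gives at most $K^C$ features.

*The rescaling.* Given the system, select for each $\nu$ the basis of one nearby $\tilde{\mathcal D}$. Since $\|(\mathcal D-\tilde{\mathcal D})w\|\le C\ell^{-1}\|w\|_K$ on $\chi_\nu V$,
$$\|w\|_*^2\asymp\|\mathcal Lw\|^2+\ell^{-2}\|w\|_K^2 .$$
By bounded overlap, the selected features have $\lambda_{\max}\le C$. Let $\mathbb P$ be a small constant on them and zero elsewhere. Each $v\in V$ equals $\sum_\nu\chi_\nu v$. By the product rule and $K\ell\ge1$, we have $v=T\mathbb P\xi$ with
$$|\xi|^2\le C\sum_\nu\|\chi_\nu v\|_*^2\le C\big(\|\mathcal Lv\|^2+\ell^{-2}\|v\|_K^2\big). \tag{B.2}$$

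*Representing the solution.* Let $\|g\|=1$. Extend the coefficients in time as Lipschitz functions and mollify them at scale $K^{-2}$. They change by at most $CK^{-2}$. Their first derivatives remain bounded, and their second derivatives are at most $CK^2$.

Let $u^\sharp$ solve the mollified system with initial value $g$. The energy estimate, applied to $u^\sharp$ and its derivatives, gives
$$\|u^\sharp\|\le C,\qquad\|u^\sharp\|_{H^1}\le CK,\qquad\|u^\sharp\|_{H^2}\le CK^3 .$$
Hence $\|\mathcal Du^\sharp\|\le C/K$, and some $v\in V$ satisfies $\|v-u^\sharp\|_{H^1}\le C/K$. For this $v$,
$$\|\mathcal L(v-u)\|\le C/K,\qquad\|\mathcal Lv\|+\|v\|_K\le C .$$
The upper bound follows from (B.2) and Lemma B.1.

*The lower bound.* Take $A_1=\beta(t)I$, the other matrices zero, and $g=\cos(Kx_1)e_1$. Form $w_v$ from the first component of $v$, averaged over $x_2,\dots,x_d$. Up to constant factors, (A.1) still holds. The arguments of A.2 and A.5 then apply with $u=\psi e_1$ and $L(0)\le C$. $\square$

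### B.5 Proof of Theorem 3.3

We have $\mathcal Du_\theta=(\beta-Y')\,U'(x-Y)$, $u_\theta(0,\cdot)=U$ and $[u_\theta]=0$. By translation invariance in $x$,
$$L(\theta)=\tfrac12\|U'\|^2\,\|\beta-Y'\|^2+\tfrac12\|U-g\|^2 .$$
The map $\vartheta\mapsto Y'$ is an isometry onto the piecewise constant functions on $m$ equal cells. Let $\Pi$ be the orthogonal projection onto that space. With $s'$ as in B.2, $\|\beta-\Pi\beta\|\le Cm^{-s'}$. Choose $m\le(K/\delta)^C$ so that this is at most $\delta/(2K)$.

*First stage.* Here $\|U'\|=\|U''\|=1$. The loss is quadratic in $\vartheta$ with Hessian $I$, so after $k$ steps
$$Y'=\big(1-(3/4)^k\big)\,\Pi\beta .$$
Sufficient decrease holds with $\gamma=1/2$, and $\|\beta-Y'\|\le1$ along the whole path.

A variation $Z$ of $Y$ changes $\mathcal Du_\theta$, to first order, by
$$-Z'\,U'(x-Y)-(\beta-Y')\,Z\,U''(x-Y).$$
It leaves the boundary terms unchanged. Since $\|Z\|_\infty\le\|Z'\|$, this change has norm at most $2\|Z'\|$. The $\vartheta$-block of $\mathbb A(\theta)$ thus has norm at most $4$, and the steps are $1$-stable. After $N_1\le C\log(K/\delta)$ steps,
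$$\rho:=\|\beta-Y'\|\le\delta/K .$$

*Second stage.* The model is now linear in $U$. The corresponding block of $\mathbb A$ is diagonal, with entry $1+k^2\rho^2\in[1,1+\delta^2]$ at frequency $k$. Steps with learning rate $1/2$ are therefore $1$-stable and satisfy sufficient decrease with $\gamma=1/2$. Each of them at least halves the distance to the minimizer.

The minimizer is obtained by dividing the Fourier coefficients of $g$ by $1+k^2\rho^2$. After $\lceil\log_2(1/\delta)\rceil$ steps,
$$\|U-g\|\le\delta(1+\|g\|)+\delta^2\|g\|\le3\delta\|g\| .$$
Finally, $u=g(x-X)$, $\|X-Y\|_\infty\le\rho$ and $\|g'\|\le K\|g\|$. Hence
$$\|u_\theta-u\|\le\|U-g\|+\rho K\|g\|\le4\delta\|g\|=4\delta\|u\| .\qquad\square$$
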